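# An Order Condition for Nonparametric Instrumental Regression under Pólya Tree and Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $\mathbb E(Y-\varphi(Z)|W)=0$, with $Z\in[0,1]^p$ and $W\in[0,1]^q$, when the joint density is drawn from a nonparametric prior. The prior is either an absolutely continuous symmetric Pólya tree or a logistic Gaussian process of periodic Matérn type. Almost surely, $\varphi$ is identified in the Sobolev space $H^s$, $s\ge0$, if and only if $\rho q+2s\ge p$, where $\rho$ is the anisotropy of the prior. For isotropic priors, $L^2$ completeness and bounded completeness are therefore equivalent to $q\ge p$, and each half derivative of $\varphi$ replaces one instrument. If the prior is put on the law of $(Y,Z,W)$, existence and uniqueness of $\varphi$ hold together with probability zero.

Nevertheless, if $\varphi$ and the density of $(Z,W)$ are independent a priori, the posterior of $\varphi$ is consistent at prior-almost every parameter, whatever $p$ and $q$. For the Gaussian process prior and $s>\max\{0,(p-\rho q)/2\}$, we also find the exponent of the minimax rate over periodic Sobolev balls, when the operator is known and the errors are Gaussian.

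**JEL codes:** C11, C14, C26.

**Keywords:** Instrumental Regression, Completeness, Order Condition, Pólya Tree, Gaussian Process, Posterior Consistency.

## 1 Introduction

An instrumental regression relates a response $Y$ to $p$ endogenous variables $Z$ with the help of $q$ instruments $W$:

$$Y=\varphi(Z)+U,\qquad \mathbb E(U|W)=0.$$

If $\varphi$ is linear, identification is mostly a matter of counting. It requires $q\ge p$, and this suffices for almost every covariance matrix. If $\varphi$ is unrestricted, identification means that the operator $K\varphi=\mathbb E(\varphi(Z)|W)$ is one-to-one. This property, called *completeness*, underlies the estimators of Newey and Powell (2003) [22], Hall and Horowitz (2005) [10] and Darolles, Fan, Florens and Renault (2011) [6]. Canay, Santos and Shaikh (2013) [3] show that it cannot be tested under the usual restrictions. One would therefore like to know when it is a reasonable belief.

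The Bayesian analysis of Florens and Simoni (2008) [9] suggests a precise form of this question. They assume that $K$ is one-to-one and that $\mathbb E(Y|W)$ is in its range. For an unknown density of $(Z,W)$ they name the Pólya tree as a possible prior, but proceed with a kernel estimator. They also regard failures of existence and uniqueness as a secondary matter for a Bayesian. We determine the probability of their two assumptions under Pólya tree and logistic Gaussian process priors, and what a failure does to the posterior.

The answer is an order condition. Let $\rho$ measure how finely the prior resolves $W$ relative to $Z$, so that $\rho=1$ for isotropic priors. Almost surely, $K$ is one-to-one on $H^s$ exactly when

$$\rho q+2s\ \ge\ p. \tag{1}$$

Thus, under an isotropic prior, one instrument identifies every Lipschitz function of three regressors, but not of four. In the other direction, if the Gaussian process is smoother in the instrument than in the regressor, bounded completeness fails almost surely even for $p=q=1$. We show further that (1) governs the existence of a solution, that a Bayesian with independent priors learns $\varphi$ even when (1) fails, and that for Gaussian process designs strict inequality in (1), with $s>0$, gives a polynomial rate.

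The closest earlier results are those of Andrews (2017) [1] and Chen, Chernozhukov, Lee and Newey (2014) [4], who show that completeness is generic. The measure used in [4] fixes two orthonormal bases and draws the coefficients of a diagonal operator. It is built for that purpose and does not involve the dimensions. To our knowledge, the question had not been settled for priors used in density estimation. D'Haultfœuille (2011) [7] derives completeness from structural restrictions, and Loh (2019) [20] points to the lack of sufficient conditions when the instrument has lower dimension than the regressor. Babii and Florens [2] study estimation without completeness. Kato (2013) [14] and Kankanala (2025) [13] avoid a prior on the density by using quasi-posteriors.

Several of our tools come from elsewhere. Hinrichs, Krieg, Novak, Prochno and Ullrich (2021) [12] show that identically distributed Gaussian measurements recover an ellipsoid when its semi-axes are square summable, and are useless otherwise. Our Theorem 3(i) is an analogue of their positive result. The threshold (1) is different because our measurements have a resolution that grows with their number. We also use symmetrization to bound a random matrix from below, as in [16], and the truncation scheme of Lyubarskii and Vershynin (2010) [21].

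Section 2 defines the priors. Section 3 treats identification and existence, and Section 4 the posterior and the rates. Section 5 concludes. The Appendix contains the proofs.

## 2 The Model

Let $Z\in[0,1]^p$ and $W\in[0,1]^q$, with $p,q\ge1$. The prior is put on the density $f$ of $(X,W)$, in one of two ways:

- $X=Z$, and we set $r=0$;
- $X=(Y,Z)$ with $Y\in[0,1]$, and we set $r=1$.

Marginal densities are written $f_X,f_Z,f_W$. Functions of $z$ are also regarded as functions of $x$. Define

$$Th(w)=\int h(x)f(x,w)\,dx,\qquad T^*g(x)=\int g(w)f(x,w)\,dw,\qquad Kh=Th/f_W.$$

The norm $\|\cdot\|$ and the pairing $\langle g,h\rangle=\int gh$ refer to Lebesgue measure. The Sobolev and Hölder spaces on $[0,1]^p$ are $H^s$ and $C^s$, with $H^0=L^2$. The prior satisfies one of the next two assumptions.

**Assumption 1 (Pólya tree).** *At each level $l\ge1$, every cell is divided into $b\ge2$ equal parts along each coordinate of $X$ and $b'\ge2$ equal parts along each coordinate of $W$. Its mass is shared among the children by a Dirichlet$(a_l,\dots,a_l)$ vector. These vectors are independent and $\sum_l1/a_l<\infty$. We set $\rho=\log b'/\log b$.*

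This includes the usual choice $b=b'=2$, $a_l=cl^2$, see [17] and [11].

For the second prior we identify the cube with a torus. Let $k$ and $m$ be the frequencies in $x$ and $w$, with $|k|,|m|$ their maximum norms. Given $\rho>0$, put $|k,m|=\max(1,|k|,|m|^{1/\rho})$.

**Assumption 2 (Gaussian process).** *$f=e^G/\int e^G$, where $G$ is a centered stationary Gaussian process whose Fourier coefficients have variances*

$$\lambda(k,m)\asymp|k,m|^{-2\gamma},\qquad \gamma=\alpha+\tfrac12(r+p+\rho q),\qquad\alpha>0.$$

The paths of $G$ are continuous, with smoothness index $\alpha$ in $x$ and $\alpha/\rho$ in $w$. The periodic Matérn process has $\rho=1$. Logistic Gaussian priors are studied in [19] and [24].

In both cases we write

$$\bar q=\rho q,\qquad s_*=\tfrac12(p-\bar q),$$

so that (1) reads $s\ge s_*$.

**Lemma 1** *Under either assumption, $f_X$, $f_Z$ and $f_W$ are almost surely bounded and bounded away from zero.*

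Hence the space $L^2_F(Z)$ used in [9] is $L^2$ with an equivalent norm.

## 3 Identification and Existence

The *coefficients of order $L$* of a function of $z$ are its integrals over the cells of level $L$ under Assumption 1, and its Fourier coefficients with $|k|\le L$ under Assumption 2.

**Theorem 1** *Let Assumption 1 or 2 hold, and let $s\ge0$. Almost surely:*

*(i) if $\rho q+2s\ge p$, then $K$ is one-to-one on $H^s$;*

*(ii) if $\rho q+2s<p$, then $\{h\in C^s\cap H^s:Kh=0\}$ has infinite dimension. For every $L$, the coefficients of order $L$ take all possible values on this space.*

With $s=0$, both $L^2$ completeness and bounded completeness have probability one if $\rho q\ge p$, and zero otherwise. The posterior of $f$ given a finite sample is absolutely continuous with respect to the prior, so the data never revise this verdict.

One might instead put the prior on the whole law of the observations and define $\varphi$ by the moment condition. In the linear model with $p=q$, this works for almost every law. Here it never does.

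**Theorem 2** *Let Assumption 1 or 2 hold with $X=(Y,Z)$, and let $s\ge0$. Almost surely, the equation $K\varphi=\mathbb E(Y|W)$ has no solution in $H^s$ if $\rho q+2s\ge p$, and infinitely many otherwise.*

So the existence and uniqueness assumption of [9] has probability zero under these priors, for all $p$ and $q$. It is observed in [13] that classical priors typically give no mass to the laws satisfying the moment condition for one fixed $\varphi$. Theorem 2 treats all $\varphi$ at once, and then the mass can be zero or one.

An informal count explains the threshold. At resolution $1/R$ in $z$, the prior creates about $R^{\bar q}$ new random equations and $R^p$ new unknowns. A given function violates each new equation slightly. Repairing all the violations takes a correction of relative size $(R^{\bar q}/R^p)^{1/2}=R^{-s_*}$. Null functions should therefore have smoothness $s_*$ and no more.

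The proofs rest on two propositions. The first constructs functions of the instruments that reproduce a given test function, up to a noise term. We write $\bar N(z)=\int N(y,z)dy$ if $r=1$, and $\bar N=N$ if $r=0$.

**Proposition 1** *Let Assumption 1 or 2 hold. There are a countable family $\mathcal E$ of bounded functions with dense span in $L^2(dx)$, and numbers $R_l$ growing at least geometrically, with the following property. For each $e\in\mathcal E$ and all large $l$, there is a bounded function $g_l(w)$, determined by $f$, such that*

$$T^*g_l=ef_X+o_l+cN_l.$$

*Here $\|o_l\|\to0$ almost surely, $c$ is a random constant, and for every nonrandom $h\in L^2(dx)$*

$$\mathbb E|\langle N_l,h\rangle|^2\le CR_l^{-\bar q}\|h\|^2,\qquad \mathbb E\|\bar N_l\|^2\le CR_l^{p-\bar q}. \tag{2}$$

The second carries out the repairs.

**Proposition 2** *Let Assumption 1 or 2 hold, let $0<s<s_*$, and fix $L_0$ and a bounded real function $h_0(x)$. Almost surely there is a function $h\in C^s$ of $z$ alone, with zero coefficients of order $L_0$, such that $Th=Th_0$.*

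## 4 Bayesian Analysis

In this section $X=Z$, and $\varphi$ has a prior of its own, independent of $f$.

**Theorem 3** *Let Assumption 1 or 2 hold, with any $p$, $q$ and $\rho$.*

*(i) If $\Omega_0$ is a nonrandom trace-class covariance operator on $L^2$, then $K$ is almost surely one-to-one on $\mathcal H(\Omega_0)=\Omega_0^{1/2}(L^2)$.*

*(ii) Let $\varphi$ be drawn independently of $f$ from any Borel probability on $L^2$. Given $(f,\varphi)$ and any nuisance parameters, let the observations be i.i.d. with $(Z,W)\sim f$, $\mathbb E|Y|<\infty$ and $\mathbb E(Y|W)=K\varphi$. Then, for prior-almost every parameter, the posterior of $\varphi$ converges weakly to $\delta_\varphi$ almost surely. The same holds if $(Y,W)$ and $(Z,W)$ are observed in two separate growing samples.*

The consistency theorem of [9] requires the true function, centered at the prior mean, to lie in $\mathcal H(\Omega_0)$. By (i), one instrument almost surely identifies $\varphi$ on that set.

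Part (ii) supports the view that a Bayesian can disregard completeness, but it also shows the risk. When $\rho q<p$, an infinite-dimensional family of functions satisfies the moment condition, and the posterior still collapses to one point. Prior independence of $\varphi$ and $f$ selects that point, so it acts as an identifying assumption. A related effect appears in linear models with many invalid instruments [15].

### 4.1 Asymptotic Analysis

Identification through smoothness could be too weak for estimation. We measure its strength in the reduced form model of [9] with known operator. The density $f$ is drawn and revealed. We then observe $n$ independent pairs with $W_i\sim f_W$ and $Y_i|W_i\sim\mathcal N(K\varphi(W_i),1)$. Let $\|\cdot\|_s$ be the periodic Sobolev norm and

$$\mathcal R_n(f)=\inf_{\hat\varphi}\ \sup_{\|\varphi\|_s\le1}\mathbb E_{f,\varphi}\|\hat\varphi-\varphi\|.$$

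**Theorem 4** *Let Assumption 2 hold with $X=Z$, and let $s>\max(0,s_*)$. Put*

$$\nu=\alpha+\frac p2,\qquad\beta=\min\Big(s,\ s-s_*,\ \frac{s\bar q}{p}\Big).$$

*Then, for almost every $f$,*

$$\mathcal R_n(f)=n^{-\zeta+o(1)},\qquad\zeta=\frac{\beta}{2\beta+2\nu+p\beta/s}.$$

If $\bar q\ge p$, then $\zeta=s/(2s+2\nu+p)$, the familiar exponent for degree of ill-posedness $\nu$, see Chen and Reiss (2011) [5]. If $\bar q<p$, there are two further regimes. For $s\ge p/2$ we have $\beta=s\bar q/p$. For $s<p/2$ we have $\beta=s-s_*$, and the exponent decreases to zero at the identification threshold.

## 5 Conclusions

Under two standard families of priors, identification of an instrumental regression is decided by the inequality $\rho q+2s\ge p$. An appeal to genericity thus involves a belief about relative smoothness in $Z$ and $W$. Smoothness of $\varphi$, usually introduced to control ill-posedness, also contributes to identification.

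We have considered bounded variables and square integrable functions only. Theorem 4 gives the exponent of the rate and not its subpolynomial factors. We have not proved a counterpart for Pólya trees or for an estimated operator.

## 6 Appendix A

Constants $C$ may change from line to line, and $|\cdot|_k$ is the $L^k$ norm of a random variable. We use the following standard facts. For (F1)–(F4) see [18], and for (F5) see [23].

- **(F1)** If the $d_i$ are conditionally independent and conditionally centered, then $|\sum d_i|_k^2\le C_k\sum|d_i|_k^2$ for $k\ge2$.
- **(F2)** For independent random vectors $M_i$ in a Euclidean space, symmetrization and contraction give
$$\mathbb E\sup_{\|u\|\le1}\Big|\sum_i\big(|\langle M_i,u\rangle|-\mathbb E|\langle M_i,u\rangle|\big)\Big|\le4\Big(\sum_i\mathbb E\|M_i\|^2\Big)^{1/2}.$$
- **(F3)** The expected norm of a centered Gaussian vector is monotone in its covariance.
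- **(F4)** (Chevet) Let $\Gamma$ be a standard Gaussian $d\times d'$ matrix, $\Gamma_1$ its first column, and $J$ a linear map from $\mathbb R^d$ to a normed space. Then $\mathbb E\|J\Gamma\|\le C(\mathbb E\|J\Gamma_1\|+\sqrt{d'}\|J\|)$. For a Hilbert target, $\mathbb E\|J\Gamma_1\|\le\|J\|_{HS}$.
- **(F5)** (Pisier) If $G,G'$ are independent copies of a centered Gaussian element and $\Phi$ is a smooth map into a normed space, then $\mathbb E\|\Phi(G)-\mathbb E\Phi(G)\|\le\frac\pi2\mathbb E\|\Phi'(G)G'\|$.

### 6.1 Proof of Theorems 1, 2 and 3

*The case $s\ge s_*$.* It suffices to take $s=\max(0,s_*)$, which is less than $p/2$. Let $\phi_k(z)=e^{\pi ik\cdot z}$, $k\in\mathbb Z^p$. By extension to a torus of side 2, each $h\in H^s$ equals $\sum c_k\phi_k$ with $\sum(1+|k|)^{2s}|c_k|^2<\infty$. Moreover $\sum_k|\langle N_l,\phi_k\rangle|^2=2^p\|\bar N_l\|^2$.

Use the first bound of (2) for $|k|\le R_l$ and the second for $|k|>R_l$. This gives

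$$\mathbb E\sum_k(1+|k|)^{-2s}|\langle N_l,\phi_k\rangle|^2\le CR_l^{p-2s-\bar q}\le C.$$

By Fatou's lemma, the sum is almost surely bounded along a random subsequence. By (2) and the Borel–Cantelli lemma, $\langle N_l,h\rangle\to0$ almost surely for each fixed $h\in L^2(dx)$, in particular for every $\phi_k$. Along that subsequence, therefore, $\langle N_l,h\rangle\to0$ for all $h\in H^s$ simultaneously.

Fix $h_0\in L^2(dx)$. Almost surely, every $h\in H^s$ with $Th=Th_0$ then satisfies

$$0=\lim\langle T^*g_l,h-h_0\rangle=\langle ef_X,h-h_0\rangle\qquad\text{for all }e\in\mathcal E,$$

so that $h=h_0$ by Lemma 1. The choice $h_0=0$ gives Theorem 1(i). The choice $h_0(y,z)=y$, which is not a function of $z$, gives nonexistence in Theorem 2.

*The case $s<s_*$.* Apply Proposition 2 with an index in $(s,s_*)$, so that $h\in C^s\cap H^s$. If $h_0$ is a smooth function of $z$, then $h_0-h$ is a null function with the same coefficients of order $L_0$ as $h_0$. For each $L_0$, finitely many such $h_0$ span all values of these coefficients. This proves Theorem 1(ii). Taking $h_0=y$ and adding null functions completes Theorem 2.

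*Theorem 3.* By (2), $\mathbb E\|\Omega_0^{1/2}N_l\|^2\le CR_l^{-\bar q}\operatorname{tr}\Omega_0$. Hence $\Omega_0^{1/2}N_l\to0$ almost surely, and (i) follows as above.

For (ii), independence and Fubini's theorem give

$$\langle g_l,T\varphi\rangle\to\langle ef_Z,\varphi\rangle\qquad\text{for all }e\in\mathcal E,\text{ almost surely.}$$

So $\varphi$ agrees almost surely with a measurable function of $(f,T\varphi)$. The strong law recovers the Fourier coefficients of $f$ from the pairs $(Z_i,W_i)$, and those of $T\varphi=f_W\mathbb E(Y|W)$ from the pairs $(Y_i,W_i)$. Thus $\varphi$ is almost surely a function of the infinite sample. Martingale convergence gives the conclusion, as in Doob (1949) [8]. ∎

### 6.2 Proof of Lemma 1

Under Assumption 2, $f$ is continuous and positive. Under Assumption 1, put

$$P=b^p,\qquad P_X=b^{r+p},\qquad Q=(b')^q=b^{\bar q},\qquad D=P_XQ.$$

On a cell of level $l$, let $1+\xi_l$ be $D$ times its Dirichlet share. The $D$ values of $\xi_l$ in a parent cell are centered, with covariance

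$$\sigma_l^2(I-D^{-1}\mathbf 1\mathbf 1'),\qquad\sigma_l^2=D/(Da_l+1). \tag{3}$$

Beta moments give $|\xi_l|_k\le C_k\sigma_l$, and so $\mathbb E(1+\xi_l)^k\le1+C_k\sigma_l^2$. Therefore the martingale $f_l=\prod_{j\le l}(1+\xi_j)$ has bounded moments of every order. Its limit is $f$, the functions $f_l$ are the cell averages of $f$, and $f_l\to f$ in $L^2$ almost surely.

Fix $L<l$. At a given $x$, the $X$-marginal of $(f_l-f_{l-1})/f_L$ is an average of $Q^{l-1}$ conditionally independent centered terms. By (F1), its $L^k$ norm is at most $C_kQ^{-l/2}$. It takes at most $P_X^l$ values, so its expected supremum norm is at most $C_kP_X^{l/k}Q^{-l/2}$. This is summable for large $k$.

Hence the $X$-marginal of $f/f_L$ lies in $[\frac12,\frac32]$ with probability tending to one as $L\to\infty$. As $f_L$ is a positive step function, the claim follows for $f_X$, and then for $f_Z$. The proof for $f_W$ is symmetric. ∎

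### 6.3 Proof of Proposition 1 for the Pólya tree

Let $\mathcal E$ consist of the indicators of $X$-cells, and let $R_l=b^l$. We use only the levels $l$ such that $\sigma_j\le\sigma_l$ for all $j\ge l$. There are infinitely many, since $\sigma_l\to0$.

Let $\eta_l(x,w)$ be $\xi_l(x,w)$ minus the average of $\xi_l(x,\cdot)$ over the $W$-cell of level $l-1$ that contains $w$. By (3), $\mathbb E[\xi_l(x,w)\eta_l(x',w)]$ equals $\sigma_l^2(1-1/Q)$ if $x,x'$ lie in the same cell of level $l$, and is zero otherwise. Define

$$g_l(w)=\frac{P_X^l}{\sigma_l^2(1-1/Q)}\int e(x')\eta_l(x',w)\,dx'.$$

For large $l$ we have

$$\mathbb E[\xi_l(x,w)g_l(w)]=e(x),\qquad|g_l(w)|_4^2\le C\sigma_l^{-2}P_X^l,\qquad\int f_{l-1}g_l\,dw=0,$$

where the middle bound is (F1). Since $f=f_{l-1}+\sum_{j\ge l}f_{j-1}\xi_j$, we obtain

$$T^*g_l=e\int f_{l-1}dw+\sum_{j\ge l}N_{l,j},$$

$$N_{l,l}=\int f_{l-1}(\xi_lg_l-e)\,dw,\qquad N_{l,j}=\int f_{j-1}\xi_jg_l\,dw\quad(j>l).$$

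The first term tends to $ef_X$ in $L^2$. The $N_{l,j}$ are martingale differences in $j$. We claim that

$$\mathbb E|\langle N_{l,j},h\rangle|^2\le CQ^{-l}D^{l-j}\|h\|^2. \tag{4}$$

For $j=l$, put $u(w)=\int f_{l-1}\xi_lh\,dx$. By (F1) and the Cauchy–Schwarz inequality on each cell, $|u(w)|_4^2\le C\sigma_l^2P_X^{-l}\|h\|^2$. Thus $|u(w)g_l(w)|_2\le C\|h\|$. Given $f_{l-1}$, the variable $\langle N_{l,l},h\rangle$ is the integral of the centered version of $ug_l$. The $Q^{l-1}$ cells in $w$ contribute independently, and (4) follows.

For $j>l$, condition on the first $j-1$ levels. The cells $I\times J$ of level $j-1$ contribute independent centered terms $f_{j-1}g_l\int_{I\times J}\xi_jh$. The integral has variance at most $\sigma_j^2|J|^2|I|\int_I|h|^2$, and $\mathbb E f_{j-1}^2g_l^2\le C\sigma_l^{-2}P_X^l$. Summing over the cells gives (4).

The function $\bar N_{l,j}$ belongs to a fixed space of dimension $P^j$. Summing (4) over an orthonormal basis gives $\mathbb E\|\bar N_{l,j}\|^2\le CP^jQ^{-l}D^{l-j}$. Since $P<D$, both bounds in (2) hold for $N_l=\sum_jN_{l,j}$. ∎

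### 6.4 Proof of Proposition 2 for the Pólya tree

Here $(Q/P)^{1/2}=b^{-s_*}<1$. Fix $\varepsilon>0$ with $e^{7\varepsilon}<b^{s_*-s}$. Almost surely, for all large $l$,

$$e^{-\varepsilon l}\le f_{l-1}\le e^{\varepsilon l}\quad\text{everywhere.} \tag{5}$$

The upper bound follows from Markov's inequality with a large moment $k$ and a union bound over the cells. For the lower bound, note that

$$\mathbb E(1+\xi_j)^{-k}=\prod_{i=1}^k\frac{Da_j-i}{D(a_j-i)}\to1.$$

Apply the same argument to $1/f_{l-1}$, after removing finitely many positive factors.

*Step 1: solving at one level.* Let $T_l$ be the operator with kernel $f_l$. Its range lies in the space $\mathcal W_l$ of step functions of $w$ at level $l$, which has dimension $Q^l$.

In each $Z$-cell $I$ of level $l-1$, place a rescaled copy $\psi_I$ of a fixed smooth function. We take $|\psi_I|\le1$, with compact support in the interiors of two children $I_1,I_2$, and with integrals $c_0P^{-l}$ and $-c_0P^{-l}$ over them. Put $M_I=T_l\psi_I$. For $u\in\mathcal W_l$,

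$$\langle M_I,u\rangle=c_0D^{-l}\sum_{y,w}u(w)f_{l-1}(y,I,w)\big[\xi_l(y,I_1,w)-\xi_l(y,I_2,w)\big].$$

The sum runs over the $(D/P)^l$ cells of level $l$ in $(y,w)$, with $y$ absent if $r=0$.

Condition on the first $l-1$ levels and assume (5). The $M_I$ are then independent. By (3), the brackets are uncorrelated with variance $2\sigma_l^2$. Put $\mu_l=\sigma_l(DP)^{-l/2}$. For $\|u\|=1$, using (F1) in the second bound,

$$|\langle M_I,u\rangle|_2\ge C^{-1}e^{-\varepsilon l}\mu_l,\qquad|\langle M_I,u\rangle|_4\le Ce^{\varepsilon l}\mu_l.$$

The inequality $|\cdot|_1\ge|\cdot|_2^3/|\cdot|_4^2$ gives $\sum_I\mathbb E|\langle M_I,u\rangle|\ge C^{-1}e^{-5\varepsilon l}P^l\mu_l$. By (F2), the expected uniform deviation from this mean is at most $Ce^{\varepsilon l}(PQ)^{l/2}\mu_l$. So, outside an event of probability $Ce^{6\varepsilon l}b^{-ls_*}$,

$$\sum_I|\langle M_I,u\rangle|\ge C^{-1}e^{-5\varepsilon l}P^l\mu_l\|u\|\qquad\text{for all }u\in\mathcal W_l.$$

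The left side is the support function of $\{\sum c_IM_I:|c_I|\le1\}$. Hence the following holds almost surely for all large $l$:

$$\text{each }u\in\mathcal W_l\text{ equals }T_l\sum_Ic_I\psi_I\text{ with }\max_I|c_I|\le Ce^{5\varepsilon l}\sigma_l^{-1}(D/P)^{l/2}\|u\|. \tag{6}$$

*Step 2: iteration.* Fix $L>L_0$ and set $H_{L-1}=h_0$. For $l\ge L$, if (6) holds at level $l$, let $h_l=\sum c_I\psi_I$ be the solution in (6) for $u=T_lH_{l-1}$ with least $\sum c_I^2$. Otherwise let $h_l=0$. Put $H_l=H_{l-1}-h_l$. This function depends only on the first $l$ levels.

Under (5), the conditional second moment of $\|(T_l-T_{l-1})H_{l-1}\|$ is at most $Ce^{2\varepsilon l}\sigma_l^2P_X^{-l}\|H_{l-1}\|^2$. So almost surely, for all large $l$,

$$\|(T_l-T_{l-1})H_{l-1}\|\le e^{2\varepsilon l}\sigma_lP_X^{-l/2}\|H_{l-1}\|.$$

Suppose that (6) holds for every $l\ge L$. Then $T_lH_l=0$ for these $l$, and for large $l$ the last two bounds give

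$$\max_I|c_I|\le Ce^{7\varepsilon l}b^{-ls_*}\|H_{l-1}\|.$$

These factors are summable, so $\|H_l\|$ is bounded. The $\psi_I$ have disjoint supports, so $\|h_l\|_{C^s}\le Cb^{ls}\max|c_I|$, which is summable too.

Thus $h=\sum_{l\ge L}h_l\in C^s$ and $T(h_0-h)=\lim T_lH_l=0$. Each $h_l$ integrates to zero on the cells of level $L_0$. The probability that (6) holds for every $l\ge L$ tends to one with $L$. ∎

### 6.5 Three facts about the Gaussian process

From now on Assumption 2 holds. We use the kernel $F=e^G$ in $T$. This multiplies $T$ by a random constant and leaves $K=T/F_W$ unchanged, where $F_W=\int F\,dx$. Write $e_k,e_m$ for the Fourier characters, $\omega=(k,m)$, and $v=\sum_\omega\lambda(\omega)$. By Fernique's theorem, $\|F\|_\infty$ has moments of all orders.

**(G1)** *The coefficients $\hat F(\omega)$ are orthogonal random variables, and $\mathbb E|\hat F(\omega)|^2\le C|\omega|^{-2\gamma}$.*

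Orthogonality follows from stationarity. Expanding the exponential of the covariance gives

$$\mathbb E|\hat F(\omega)|^2=e^v\sum_{j\ge0}\lambda^{*j}(\omega)/j!. \tag{7}$$

If $\omega$ is a sum of $j$ frequencies, one of them has size at least $|\omega|/j^\tau$, where $\tau=\max(1,1/\rho)$. So $\lambda^{*j}(\omega)\le Cj^{1+2\gamma\tau}v^{j-1}|\omega|^{-2\gamma}$ for $j\ge1$, and the bound follows.

**(G2)** *Let $\mathcal K,\mathcal M$ be symmetric frequency sets with $R/4\le|k,m|\le2R$ on $\mathcal K\times\mathcal M$. For every $\varepsilon>0$,*

$$\mathbb E\big\|(\hat F(k,m))_{k\in\mathcal K,m\in\mathcal M}\big\|_{op}\le C_\varepsilon R^{-\gamma+\varepsilon}\big(|\mathcal K|^{1/2}+|\mathcal M|^{1/2}\big).$$

Take $\varepsilon<\gamma$ and write $G=G_1+G_2$, where $G_1$ has the frequencies $|\omega|\le R^{1-\varepsilon/\gamma}$. The conditional mean $\mathbb E(F|G_1)$ is a bounded multiple of $e^{G_1}$. In formula (7) for $e^{G_1}$, only terms with $j^\tau\ge R^{\varepsilon/\gamma}/4$ reach the block. Their contribution is smaller than any power of $R$.

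By (F5), applied given $G_1$, it remains to bound the block of $FG_2'$, where $G_2'$ is an independent copy of $G_2$. For real $u$,

$$\operatorname{Var}\big(\langle u,FG_2'\rangle\,\big|\,F\big)\le CR^{-2\gamma+2\varepsilon}\|F\|_\infty^2\|u\|^2.$$

By (F3), we may replace $FG_2'$ by white noise times $CR^{-\gamma+\varepsilon}\|F\|_\infty$. In real bases, the block of white noise is a standard Gaussian matrix, and (F4) completes the proof.

**(G3) Decoupling.** For a linear functional $\ell(G)$, define

$$F\diamond\ell(G)=F(x,w)\big\{\ell(G)-\mathbb E[G(x,w)\ell(G)]\big\}.$$

If $G'$ is an independent copy of $G$, Gaussian integration by parts gives

$$F\diamond\ell(G)=e^{-v/2}\,\mathbb E\big[e^{G+G'}\ell(G-G')\,\big|\,G\big].$$

Consider any vector or operator that is linear in such products. By Jensen's inequality, its expected norm, or squared norm, is bounded by that of its *decoupled* version, in which $F\diamond\ell(G)$ is replaced by $F'\ell(G'')$. Here $F'=e^{G+G'}$ and $G''=G-G'$ are independent. Both $G+G'$ and $G''$ are distributed as $\sqrt2G$, so (G1) and (G2) hold for $F'$.

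Below, $A,B,R$ are powers of two. Let

$$\mathcal K_A=\{k\in\mathbb Z^p:A/2<|k,0|\le A\},\qquad\mathcal M_B=\{m:B/2<|0,m|\le B\},$$

with corresponding Fourier projections $\Pi_A$ and $\Delta_B$. When $r=1$, the $y$-frequency in $\mathcal K_A$ is zero. For large $A$ and $B$, $|\mathcal K_A|\asymp A^p$ and $|\mathcal M_B|\asymp B^{\bar q}$.

### 6.6 Proof of Proposition 1 for the Gaussian process

Let $\mathcal E$ be the set of characters in $x$. For $e=e_{k_0}$ and large $R=R_l=2^l\ge|k_0|$, put

$$g_{k_0,R}(w)=\frac1{|\mathcal M_R|}\sum_{m\in\mathcal M_R}\frac{\overline{\hat G(k_0,m)e_m(w)}}{\lambda(k_0,m)}. \tag{8}$$

This function is determined by $\log f$, and $\mathbb E[G(x,w)g_{k_0,R}(w)]=e_{k_0}(x)$. Hence

$$T^*g_{k_0,R}=e_{k_0}F_X+N,\qquad N=\int F\diamond g_{k_0,R}(w)\,dw. \tag{9}$$

The $k$-th Fourier coefficient of the decoupled version of $N$ is

$$|\mathcal M_R|^{-1}\sum_{m\in\mathcal M_R}\lambda(k_0,m)^{-1}\hat F'(k,m)\overline{\hat G''(k_0,m)}.$$

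By (G1), these coefficients are orthogonal, with second moments at most $CR^{-\bar q}\min\{1,(R/|k|)^{2\gamma}\}$. This gives the first bound in (2). Summing over $k\in\mathbb Z^p$ gives the second, because $2\gamma>p$. ∎

### 6.7 Proof of Proposition 2 for the Gaussian process

Fix $s'\in(s,s_*)$, and put $\kappa=\gamma-p/2$ and $t=\kappa+s'$. Then $\bar q/2<t<\gamma-\bar q/2$.

Let $L\ge4L_0$ be a large power of two. In this subsection $A,B\ge L$, we write $R=\max(A,B)$, and $\mathcal M_L$ is enlarged to contain all $m$ with $|0,m|\le L$. Let $\mathcal W$ be the periodic Sobolev space of order $t/\rho$ in $w$, with the equivalent norm

$$\|u\|_*^2=\sum_BB^{2t}\|\Delta_Bu\|^2\asymp\|u\|_{\mathcal W}^2+L^{2t}\|u\|^2.$$

The constants in this equivalence do not depend on $L$.

*Step 1: division by $F_W$.* By (G1) and $t<\gamma-\bar q/2$, every nonrandom $h\in L^2(dx)$ satisfies

$$\mathbb E\|Th\|_{\mathcal W}^2\le C\|h\|^2. \tag{10}$$

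In particular, $F_W=T1\in\mathcal W$ almost surely. Since $t/\rho>q/2$, the space $\mathcal W$ is an algebra that contains the reciprocals of its positive elements. So division by $F_W$ is bounded for $\|\cdot\|_*$, with a random bound that does not depend on $L$.

*Step 2: a linear right inverse.* For $u$ with spectrum in $\mathcal M_A$, define

$$S_Au(z)=\sum_{m\in\mathcal M_A}\frac{\hat u(m)}{\Lambda(m)}\sum_{k\in\mathcal K_A}\overline{\hat G(k,m)e_k(z)},\qquad\Lambda(m)=\sum_{k\in\mathcal K_A}\lambda(k,m)\asymp A^{p-2\gamma}.$$

Then $\mathbb E[G(x,w)S_Au(z)]=u(w)$, and so

$$TS_Au=F_Wu+E_Au,\qquad E_Au=\int F\diamond S_Au(z)\,dx.$$

Let $p'=2p/\bar q>2$, and let $\Pi_A'$ project on $A/4<|k|\le2A$. For any $\varepsilon>0$, we claim the following bounds in expectation:

$$\|\Delta_BT\Pi_A'\|\le CR^{-\gamma+\varepsilon}(A^{p/2}+B^{\bar q/2}), \tag{11}$$

$$\|S_A\|_{L^2\to L^{p'}}\le CA^{\kappa+\varepsilon},\qquad\|\Delta_BE_A\|\le CA^\kappa R^{-\kappa-s_*+\varepsilon}. \tag{12}$$

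Bound (11) is (G2). For (12), the covariance of the matrix of $S_A$ is dominated by that of $CA^{\gamma-p}$ times a standard Gaussian matrix. On the range of $\Pi_A$ we have $\|h\|_{L^{p'}}\le CA^{p/2-p/p'}\|h\|$, and $p/p'=\bar q/2$. So (F3) and (F4) give the first bound.

The decoupled version of $\Delta_BE_A$ is $JS_A''$, where $J$ is the block of $F'$ on $\mathcal K_A\times\mathcal M_B$ and $S_A''$ is built from $G''$. By (F3), (F4), (G1) and (G2), its expected norm is at most

$$CA^{\gamma-p}\,\mathbb E\big(\|J\|_{HS}+A^{\bar q/2}\|J\|\big)\le CA^{\gamma-p}R^{-\gamma+\varepsilon}A^{p/2}R^{\bar q/2}.$$

This is the second bound.

Use these estimates with $\varepsilon/2$ and apply Markov's inequality. Then (11) and (12) hold for all $A,B$ simultaneously, with probability tending to one as $L\to\infty$. We work on this event.

Put $S=\sum_AS_A\Delta_A$. By (12), $(B/A)^t\|\Delta_BE_A\|\le CR^{s'-s_*+\varepsilon}$. For small $\varepsilon$, the sum of these bounds over $A,B\ge L$ tends to zero with $L$. With Step 1, we obtain $\|KSu-u\|_*\le\frac12\|u\|_*$ with probability tending to one. Also $\|Su\|_s\le C\|u\|_*$ by (12). Considering $S(KS)^{-1}$, we conclude:

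$$\text{almost surely, }K\text{ has a linear right inverse bounded from }\mathcal W\text{ to periodic }H^s. \tag{13}$$

*Step 3: Hölder solutions.* Choose $\delta\in(0,s'-s)$ so that $\delta'=\delta(p'/2-1)\le p/2-s'$. Then take $\varepsilon$ small relative to $\delta'$, $s'-s-\delta$ and $s_*-s'$.

For $\chi=S_A\Delta_Au$, write $\chi=\chi'+\chi''$, where $\chi'=\chi\,1\{|\chi|\le A^\delta\|\chi\|_{L^{p'}}\}$. By (12),

$$\|\chi'\|_\infty\le CA^{\kappa+\varepsilon+\delta}\|\Delta_Au\|,\qquad\|\chi''\|\le CA^{\kappa+\varepsilon-\delta'}\|\Delta_Au\|.$$

Let $V_A$ be a difference of two de la Vallée Poussin operators, with multiplier one on $\mathcal K_A$ and zero outside $A/4<|k|\le2A$. It is bounded on $L^2$ and $L^\infty$, uniformly in $A$. Define the nonlinear map $\tilde Su=\sum_AV_A\chi'$. Bernstein's inequality gives $\|\tilde Su\|_{C^s}\le C\|u\|_*$.

We have $Su-\tilde Su=\sum_AV_A\chi''$. By (11),

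$$B^t\|\Delta_BTV_A\chi''\|\le C\big(R^{2\varepsilon-\delta'}+R^{s'-s_*+\varepsilon}\big)A^t\|\Delta_Au\|.$$

The sum of these factors over $A,B\ge L$ again tends to zero. So $\|K\tilde Su-u\|_*\le\frac12\|u\|_*$ for all $u$, with probability tending to one.

By Step 1, $u_0=Kh_0\in\mathcal W$. Put $u_{i+1}=u_i-K\tilde Su_i$. The series $\sum_i\tilde Su_i$ converges in $C^s$, and its real part $h$ satisfies $Kh=Kh_0$. It has no frequency with $|k|\le L/4$. Letting $L\to\infty$ completes the proof. ∎

### 6.8 Proof of Theorem 4

Now $r=0$ and $\nu=\gamma-\bar q/2$. Let $\Pi_{\le M}$ project on $|k|\le M$. A bound in expectation, indexed by one or two dyadic scales, holds almost surely at all scales after multiplication by a random constant and an arbitrarily small power of the largest scale. We use this repeatedly, and constants may now depend on $f$.

*Upper bound.* Fix a small $\varepsilon>0$, let $M\asymp R^{\beta/s-\varepsilon}$ be dyadic, and take $\varepsilon'$ much smaller than $\varepsilon$. For large $R$, we have $M\le R$ and $M^p\le CR^{\bar q-\varepsilon p}$.

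With the functions (8), define $\mathcal Du=(\langle g_{k,R},u\rangle)_{|k|\le M}$. By (9),

$$\mathcal DTh=(\langle e_k,F_Zh\rangle)_{|k|\le M}+\mathcal Nh.$$

The decoupled version of $\mathcal N\Pi_A$ is a product of two independent matrices. One is the block of $F'$ on $\mathcal K_A\times\mathcal M_R$. The other is Gaussian, with $O(M^p)$ rows and scale at most $CR^{\gamma-\bar q}$. Applying (F3) and (F4) to the transpose, then (G1) and (G2), gives

$$\|\mathcal N\Pi_A\|\le C\max(A,R)^{\varepsilon'}\min\{1,(R/A)^\gamma\}\,R^{-\bar q/2}(A^{p/2}+M^{p/2}).$$

The sum over $A\le M$ tends to zero. For $A>M$, use $\|\Pi_Ah\|\le CA^{-s}\|h\|_s$ together with

$$R^{-\bar q/2}(M^{p/2-s}+R^{p/2-s})\le CM^{-s},$$

which holds because $\beta\le s-s_*$. We obtain $\|\mathcal Nh\|\le o(1)\|h\|+CR^\varepsilon M^{-s}\|h\|_s$.

Next, approximate $F_Z$ uniformly by trigonometric polynomials of degree $M/2$. This gives

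$$\|(I-\Pi_{\le M})(F_Zh)\|\le o(1)\|h\|+CM^{-s}\|h\|_s.$$

Since $F_Z$ is bounded away from zero, for all large $R$ and all $h$,

$$\|h\|\le C\|\mathcal DTh\|+CR^\varepsilon M^{-s}\|h\|_s. \tag{14}$$

The vector $\hat d=(\int F)\,n^{-1}\sum_iY_i\,(g_{k,R}(W_i))_{|k|\le M}$ is unbiased for $\mathcal DT\varphi$. On the unit ball, its mean squared error is at most

$$Cn^{-1}\sum_{|k|\le M}\|g_{k,R}\|^2\le Cn^{-1}M^pR^{2\nu+\varepsilon}.$$

Let $\hat\varphi$ minimize $\|\hat d-\mathcal DT\varphi\|$ over the ball. By (14), its risk is at most $CR^\varepsilon(M^{-s}+n^{-1/2}M^{p/2}R^\nu)$. Take

$$R\asymp n^{1/(2\beta+2\nu+p\beta/s)} \tag{15}$$

and let $\varepsilon\downarrow0$.

*Lower bound.* We claim that, for each $\varepsilon>0$ and all large $R$, there is a real subspace $\mathcal V$ with

$$\dim\mathcal V\ge C^{-1}R^{p\beta/s},\qquad\|h\|_s\le R^{\beta+\varepsilon}\|h\|,\qquad\|Th\|\le R^{-\nu+\varepsilon}\|h\|\quad(h\in\mathcal V). \tag{16}$$

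Assume this. The ball of radius $d=R^{-\beta-\varepsilon}$ in $\mathcal V$ lies in the parameter set and contains $2^{\dim\mathcal V}$ points separated by $d/2$. Their Kullback–Leibler divergences are at most $CnR^{-2\nu-2\beta}$. With a large enough constant in (15), Fano's inequality gives $\mathcal R_n(f)\ge d/8$, as required.

To prove (16), we use the almost sure form of (G2):

$$\|\Delta_BT\Pi_A\|\le C\max(A,B)^{-\gamma+\varepsilon'}(A^{p/2}+B^{\bar q/2}). \tag{17}$$

Summing over $B$ gives $\|T\Pi_A\|\le CA^{-\gamma+\max(p,\bar q)/2+2\varepsilon'}$. Let $M\asymp R^{\beta/s}$ be dyadic. There are three cases.

(a) If $\bar q\ge p$, then $\beta=s$. Take for $\mathcal V$ the range of $\Pi_R$.

(b) If $\bar q<p$ and $s\ge p/2$, then $M^p\asymp R^{\bar q}$. Take the trigonometric polynomials $h$ of degree at most $C_1M$ such that $\Delta_BTh=0$ for all $B\le R$. There are $O(R^{\bar q})$ constraints, so the dimension is at least $M^p$ if $C_1$ is large. Summing (17) over $B>R$ gives the bound on $Th$.

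(c) If $\bar q<p$ and $s<p/2$, then $\beta=s-s_*$. Apply (13) with an index $s_1<s_*$ close to $s_*$, and let $\mathcal S$ be the real part of the right inverse. By (10), the squared Hilbert–Schmidt norm of $K\Pi_M:L^2\to\mathcal W$ is at most $CM^{p+2\varepsilon'}$. So the range of $\Pi_M$ has a subspace of at least half its dimension on which $\|Kh_0\|_{\mathcal W}\le CM^{\varepsilon'}\|h_0\|$.

For $h_0$ in this subspace, put $h_1=\mathcal SKh_0$ and $h=h_0-\Pi_{\le R}h_1$. Then $\|h_1\|_{s_1}\le CM^{\varepsilon'}\|h_0\|$. For large $R$, it follows that

$$\|h\|\ge\|h_0\|-\|\Pi_Mh_1\|\ge\tfrac12\|h_0\|,\qquad\|h\|_s\le C(M^s+R^{s-s_1+\varepsilon'})\|h_0\|.$$

Since $Th_1=Th_0$, we also have

$$\|Th\|=\|T(I-\Pi_{\le R})h_1\|\le CR^{-\gamma+p/2-s_1+3\varepsilon'}\|h_0\|.$$

Now $\gamma-p/2+s_*=\nu$. So these functions $h$ form a space satisfying (16) when $s_*-s_1$ and $\varepsilon'$ are small enough. ∎
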